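\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\title{Every diffusion on an interval with entrance or reflecting ends has a coalescent dual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transition of the neutral Wright-Fisher diffusion can be generated in three steps: draw a number of ancestors from a pure death process, draw their types binomially, and draw from a beta posterior. We show that this structure needs neither neutrality nor polynomial eigenfunctions. Every conservative diffusion on an interval with entrance or regular reflecting endpoints has such an expansion. The death rates are its eigenvalues, and the binomial probabilities are replaced by a canonical nonnegative basis for the span of its first eigenfunctions. The diffusion also has a two-type pure death dual, a P\'olya urn, intertwined Moran models and a lookdown construction. This covers the two-allele Wright-Fisher diffusion with positive mutation rates and any bounded frequency-dependent selection. Conversely, every abstract system of this kind comes from an essentially unique diffusion, if gaps in the state space are allowed. For a general ergodic reversible process, the mixture over a death process persists when the reciprocal eigenvalues are summable, and this condition is necessary if multiplicities are bounded. In one dimension we obtain an exact simulation algorithm that uses only spectral data and draws from the stationary law.
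\end{abstract}

\section{Introduction}
The frequency of one of two alleles in a large population is commonly modelled by
\begin{equation}\label{eq:WF}
dX_t=\Big[\tfrac12\big(\theta_1(1-X_t)-\theta_2X_t\big)+X_t(1-X_t)\eta(X_t)\Big]dt+\sqrt{X_t(1-X_t)}\,dW_t ,
\end{equation}
where $\theta_1,\theta_2>0$ are mutation parameters and $\eta$ describes selection. Put $\theta=\theta_1+\theta_2$. In the neutral case $\eta=0$ the transition function is
\begin{equation}\label{eq:neutral}
P_t(x,\cdot)=\sum_{m=0}^\infty q_m(t)\sum_{l=0}^m\binom ml x^l(1-x)^{m-l}\,\mathrm{Beta}(\theta_1+l,\theta_2+m-l)
\end{equation}
(Griffiths and Li, 1983; Tavar\'e, 1984; Ethier and Griffiths, 1993). Here $q_m(t)$ is the law of the number of nonmutant lineages in Kingman's coalescent. This number is a death process that starts from infinity and leaves $m$ at rate $m(m+\theta-1)/2$. Jenkins and Span\`o (2017) made \eqref{eq:neutral} the basis of an exact simulation algorithm, later extended by Garc\'ia-Pareja, Hult and Koski (2021) and Sant et al.\ (2023).

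Jenkins and Span\`o suggested that their approach should extend to other models with an eigenfunction expansion. The obstacle is that such an expansion is a signed sum, whereas \eqref{eq:neutral} is a mixture. Even for \eqref{eq:WF} with $\eta\neq0$ they had to turn to rejection sampling. The known duals under selection branch as well as coalesce (Krone and Neuhauser, 1997). In the expansion of Barbour, Ethier and Griffiths (2000) the weights are transition probabilities of a multitype birth-and-death process, and they no longer split into a function of $t$ and a function of $x$. Sant, Jenkins and Ruggiero (2026) recently found a birth-and-death dual with explicit rates for genic selection among any number of alleles, and left frequency-dependent selection open. General exact algorithms for diffusions (Beskos and Roberts, 2005; Blanchet, Jin and Liu, 2026) rest on other principles and do not produce a formula like \eqref{eq:neutral}.

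In this paper we ask which processes have such a formula. It turns out that in one dimension only the boundary behaviour matters. We prove the following.
\begin{enumerate}
\item Every conservative diffusion on an interval with entrance or regular reflecting endpoints satisfies the analogue of \eqref{eq:neutral}, and is dual to a two-type pure death process (Section~\ref{sec:expansion}). No smoothness of the scale function or speed measure is needed.
\item For the same diffusions the expansion is realized pathwise, by a lookdown construction whose clocks do not depend on the types (Section~\ref{sec:lookdown}).
\item The correspondence between diffusions and two-type systems of this kind is a bijection, once diffusions with gaps are admitted (Section~\ref{sec:converse}).
\item An ergodic reversible process on any state space is a mixture of finite-rank Markov kernels over a death process if its reciprocal eigenvalues are summable. When multiplicities are bounded, this condition is necessary (Section~\ref{sec:general}).
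\end{enumerate}
The main idea is to measure the order of a zero at an endpoint by powers of the generator instead of by derivatives. The span of the first $m+1$ eigenfunctions then contains, up to scale, one function with a zero of order $l$ on the left and of order $m-l$ on the right. These functions behave like $x^l(1-x)^{m-l}$ in every respect that \eqref{eq:neutral} requires.

The closest earlier work concerns hitting times and strong stationary times. For a finite birth-and-death chain started at an endpoint, Diaconis and Miclo (2009) and Fill (2009a) built a monotone dual whose rates are the eigenvalues. Miclo (2010) and Fill (2009b) treated finite reversible chains, where the required positivity is a matrix theorem of Micchelli and Willoughby (1979). The finite-state form of the sufficiency in item 4 is implicit in those papers. For diffusions, sums of exponential variables with spectral rates appear in Kent (1980); see also Miclo (2017). To our knowledge items 1--3 are new. We also borrow several tools. Bases defined by their zeros at two endpoints are standard for Chebyshev spaces (Mazure, 1999), and our count of sign changes adapts an argument of Sturm and Liouville (see B\'erard and Helffer, 2020). Commutation relations between up and down kernels were used for particular models by Borodin and Olshanski (2009) and Fulman (2009). Stochastic bidiagonal factorizations of birth-and-death chains were studied by Gr\"unbaum and de la Iglesia (2018).

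Section~\ref{sec:simulation} gives the simulation algorithm, Section~\ref{sec:discussion} discusses limitations, and the proofs are collected in Section~\ref{sec:proofs}.

\section{A transition function expansion in one dimension}\label{sec:expansion}
\subsection{The diffusions considered}
Let $\pi$ be a probability measure on $[0,1]$ whose support $E$ is infinite and contains $0$ and $1$. Write $F(y)=\pi([0,y])$. Let $s$ be continuous and strictly increasing on $(0,1)$. Our standing assumption is
\begin{equation}\tag{H}\label{H}
\tau:=\int_0^1F(y)(1-F(y))\,ds(y)<\infty .
\end{equation}
For $f,g\in C(E)$ with $\pi(g)=0$, we say that $\cL f=g$ if
\begin{equation}\label{eq:gen}
f(x)=f(0)+\int_0^xf'(y)\,ds(y),\qquad\text{where } f'(y):=\int_{[0,y]}g\,d\pi .
\end{equation}
This formula also extends $f$ to $[0,1]$. Thus $\cL=\frac{d}{d\pi}\frac{d}{ds}$, with $f'(0-)=f'(1)=0$. It generates a Feller semigroup $(P_t)$ on $C(E)$, reversible with respect to $\pi$ (It\^o and McKean, 1965; Kotani and Watanabe, 1982).

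If $E=[0,1]$, then \eqref{H} is Feller's condition that each endpoint be entrance or regular. Up to a change of coordinate we therefore obtain all conservative regular diffusions whose endpoints are entrance or regular reflecting, including those with sticky points. A general $E$ gives a \emph{gap diffusion}, which jumps across the gaps of $E$. We call all of these processes diffusions.

The next lemma is classical in substance. We prove it because the endpoints may be singular.

\begin{lemma}\label{lem:spectrum}
Assume \eqref{H}. Then $L^2(\pi)$ has an orthonormal basis $\phi_0=1,\phi_1,\ldots$ of continuous functions with $\cL\phi_k=-\lambda_k\phi_k$, where
\[
0=\lambda_0<\lambda_1<\lambda_2<\cdots,\qquad \sum_{k\ge1}\frac1{\lambda_k}=\tau .
\]
The function $\phi_k$ does not vanish at $0$ or $1$. It has at most $k$ zeros in $(0,1)$, and at each of them $\phi_k'$ is continuous and nonzero. The function $\phi_1$ is strictly monotone.
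\end{lemma}

\subsection{A substitute for binomial sampling}
Let $V_m$ be the span of $\phi_0,\ldots,\phi_m$. For nonzero $f\in V_m$ define its \emph{orders} at the two endpoints by
\[
a(f)=\min\{i\ge0:\cL^if(0)\ne0\},\qquad b(f)=\min\{i\ge0:\cL^if(1)\neq0\}.
\]
They are finite, by Lemma~\ref{lem:spectrum} and the invertibility of a Vandermonde matrix. Let $S(f)$ be the number of sign changes of $f$ on $E$.

\begin{lemma}\label{lem:sturm}
Assume \eqref{H} and let $0\neq f\in V_m$. Then $a(f)+b(f)+S(f)\le m$. If $f\ge0$ and $a(f)+b(f)=m$, then $\cL^{a(f)}f(0)>0$ and $\cL^{b(f)}f(1)>0$.
\end{lemma}

We next isolate the algebra behind the neutral model. A \emph{Kingman system} is a sequence $(\lambda_m,D_m,U_m)_{m\geq1}$ with the following properties.
\begin{itemize}
\item[(K1)] $0<\lambda_1<\lambda_2<\cdots$ and $\sum_m1/\lambda_m<\infty$.
\item[(K2)] $D_m$ is a stochastic matrix from $\{0,\ldots,m\}$ to $\{0,\ldots,m-1\}$, and $U_m$ is a stochastic matrix in the opposite direction. The entries $D_m(l,j)$ and $U_m(j,l)$ are positive if $l-j\in\{0,1\}$, and zero otherwise.
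\item[(K3)] $Q_m:=\lambda_m(D_mU_m-I)=\lambda_{m+1}(U_{m+1}D_{m+1}-I)$ for all $m\ge1$.
\end{itemize}
Think of $l$ as the number of individuals of the first type in a sample of size $m$. Then $D_m$ removes an individual and $U_m$ adds one. In the neutral model
\[
\lambda_m=\frac{m(m+\theta-1)}2,\qquad D_m(l,l-1)=\frac lm,\qquad U_m(l-1,l)=\frac{\theta_1+l-1}{\theta+m-1},
\]
so that $(U_m)$ is P\'olya's urn and $Q_m$ generates the Moran model with $m$ individuals.

\begin{proposition}\label{prop:basis}
Assume \eqref{H}. For each $m$ there are unique functions $B_{m,0},\ldots,B_{m,m}\in V_m$ with
\begin{equation}\label{eq:B}
a(B_{m,l})=l,\qquad b(B_{m,l})=m-l,\qquad \sum_{l=0}^mB_{m,l}=1 .
\end{equation}
They are nonnegative and form a basis of $V_m$. Put
\[
w_m(l)=\pi(B_{m,l}),\qquad \Pi_{m,l}(dy)=\frac{B_{m,l}(y)\,\pi(dy)}{w_m(l)},
\]
and regard $B_m$ and $w_m$ as row vectors and $\Pi_m$ as a column vector. There is a unique Kingman system whose rates are the eigenvalues and which satisfies
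\begin{equation}\label{eq:DU}
B_{m-1}=B_mD_m,\qquad (I+\cL/\lambda_m)B_m=B_{m-1}U_m .
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item {\rm (Moran models.)} $P_tB_m=B_me^{tQ_m}$.
\item {\rm (Urn.)} $w_m(l)D_m(l,j)=w_{m-1}(j)U_m(j,l)$, and $\Pi_{m-1}=U_m\Pi_m$.
\item {\rm (Dual.)} Let $Z_t$ be the pure death process that jumps from $(m,l)$ to $(m-1,j)$ at rate $\lambda_mD_m(l,j)$, and let $H(x;m,l)=B_{m,l}(x)/w_m(l)$. Then
\[
\bbE_x[H(X_t;m,l)]=\bbE_{(m,l)}[H(x;Z_t)].
\]
\end{enumerate}
\end{proposition}

For each $x$ the vector $B_m(x)$ is thus a probability mass function, and $\Pi_{m,l}$ is the posterior obtained from the prior $\pi$ on observing $l$. Computing $B_m$ from \eqref{eq:B} is finite linear algebra in the numbers $\lambda_k$, $\phi_k(0)$ and $\phi_k(1)$, $k\leq m$.

\subsection{The expansion}
Let $A_n(t)$ be the death process that starts from $n$ and leaves $m$ at rate $\lambda_m$. As $n\to\infty$ it increases in law to a limit $A(t)$, which is finite for $t>0$. Indeed
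\begin{equation}\label{eq:A}
\bbP(A(t)\le m)=\bbP\Big(\sum_{k>m}\mathbf e_k/\lambda_k\le t\Big),
\end{equation}
where the $\mathbf e_k$ are independent standard exponential variables. Write
\[
q_m(t)=\bbP(A(t)=m),\qquad h_m(\lambda)=\prod_{j>m}\Big(1-\frac{\lambda}{\lambda_j}\Big).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{H}. For every $x\in E$ and $t>0$,
\begin{equation}\label{eq:main}
P_t(x,dy)=\sum_{m=0}^\infty q_m(t)\sum_{l=0}^mB_{m,l}(x)\,\Pi_{m,l}(dy).
\end{equation}
The Markov kernels $M_m=B_m\Pi_m$ satisfy $M_m\phi_k=h_m(\lambda_k)\phi_k$, and $M_mf\to f$ uniformly for each $f\in C(E)$.
\end{theorem}

All terms in \eqref{eq:main} are nonnegative. Stopping at index $m$ therefore gives a lower bound for $P_t(x,\cdot)$ whose missing mass is exactly $\bbP(A(t)>m)$, for every $x$. This error depends on the eigenvalues alone. By contrast, a truncated spectral expansion (e.g.\ Song and Steinr\"ucken, 2012) can be negative, and its error depends on the size of the omitted eigenfunctions.

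\subsubsection{Example: frequency-dependent selection}
Take \eqref{eq:WF} with $\theta_1,\theta_2>0$ and $\eta$ bounded and measurable. Then $\pi$ has density
\[
p(x)\propto x^{\theta_1-1}(1-x)^{\theta_2-1}e^{2\int_0^x\eta},\qquad\text{and}\qquad ds=\frac{2\,dx}{x(1-x)p(x)}.
\]
The ratio $F(1-F)/[x(1-x)p]$ is bounded, so \eqref{H} holds. The model therefore has a dual without branching, and the weights in its transition function factorize as in the neutral case. If $\eta\in C^1[0,1]$, conjugation by $e^{\int_0^x\eta}$ turns $\cL$ into the neutral generator minus a bounded potential. By the min-max principle, selection then changes the death rates $m(m+\theta-1)/2$ by an amount that is bounded in $m$.

\section{A lookdown construction}\label{sec:lookdown}
We now exhibit the ancestors counted by $A(t)$. The construction is modelled on the lookdown process of Donnelly and Kurtz (1999). Exchangeability is not available, and we replace it with the coupling rule of Diaconis and Fill (1990).

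A \emph{configuration} is a sequence $\sigma=(\sigma_0,\sigma_1,\ldots)$ with $\sigma_0=0$ and $\sigma_m-\sigma_{m-1}\in\{0,1\}$. It describes one individual at each level, with $\sigma_m$ individuals of the first type in the lowest $m$ levels. Let $\Gamma_x$ be the law under which, for each $m$, the variable $\sigma_m$ has mass function $B_m(x)$ and $\sigma_m,\sigma_{m-1},\ldots,\sigma_0$ is a Markov chain with matrices $D_m,\ldots,D_1$. This is consistent by \eqref{eq:DU}.

Give each level $r\ge1$ an independent Poisson clock of rate $\lambda_r-\lambda_{r-1}$. When clock $r$ rings, $\sigma$ is replaced by $\sigma'$ as follows. Keep $\sigma_j'=\sigma_j$ for $j<r$. Then, for $j=r,r+1,\ldots$ in turn, set $\sigma_j'=c$ with probability
\begin{equation}\label{eq:update}
\frac{U_j(\sigma_{j-1},c)\,D_j(c,\sigma_{j-1}')}{(U_jD_j)(\sigma_{j-1},\sigma_{j-1}')} .
\end{equation}
The denominator is positive because, inductively, $|\sigma_{j-1}-\sigma'_{j-1}|\le1$. The lowest $m$ levels evolve autonomously at total rate $\lambda_m$, so the process $\sigma(t)$ is well defined.

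After a clock $r\le j$ rings, the lowest $j$ levels depend on the old configuration only through its lowest $j-1$ levels. Accordingly, start a counter at value $n$ at time $t$ and run it backwards in time. Lower it by one whenever a clock numbered at most its current value rings. Its value at time $0$ is a version of $A_n(t)$, and it increases with $n$ to a version of $A(t)$. Thus $A(t)$ is a function of the clocks alone, and $\sigma(t)$ depends on $\sigma(0)$ only through the lowest $A(t)$ levels.

\begin{theorem}\label{thm:lookdown}
Assume \eqref{H}, and let $\sigma(0)$ have law $\Gamma_x$, independently of the clocks.
\begin{enumerate}[(i)]
\item For each $m$, the process $\sigma_m(t)$ is a birth-and-death chain with generator $Q_m$.
\item For each $t$, the measure $\Pi_{m,\sigma_m(t)}$ almost surely converges weakly to a point mass $\delta_{X_t}$. The process $(X_t)$ has the finite-dimensional distributions of the diffusion started from $x$.
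\item For $t>0$, given $A(t)=m$ and $\sigma_m(0)=l$, the law of $X_t$ is $\Pi_{m,l}$.
\end{enumerate}
\end{theorem}

\section{Classifying the two-type systems}\label{sec:converse}
Since $\phi_1$ is strictly monotone, we can choose the coordinate on $[0,1]$ so that $\phi_1$ is affine. In this \emph{canonical coordinate} $\cL x=\lambda_1(\mu-x)$, where $\mu$ is the mean of $\pi$. By \eqref{eq:gen},
\begin{equation}\label{eq:canonical}
ds(y)=\frac{dy}{\kappa(y)},\qquad \kappa(y)=\lambda_1\int_{[0,y]}(\mu-z)\,\pi(dz).
\end{equation}
The diffusion is then determined by $\lambda_1$ and $\pi$.

\begin{theorem}\label{thm:converse}
Every Kingman system arises through Proposition~\ref{prop:basis} from a diffusion satisfying \eqref{H}, possibly with gaps. The diffusion is unique up to an increasing homeomorphism of its state space.

For fixed $\lambda_1>0$, formula \eqref{eq:canonical} gives a bijection between Kingman systems with first rate $\lambda_1$ and probability measures $\pi$ on $[0,1]$ whose support is infinite and contains $0$ and $1$. The measure is recovered from the system as the weak limit of
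\begin{equation}\label{eq:pim}
\pi^m=\sum_{l=0}^mw_m(l)\,\delta_{\xi_m(l)},\qquad w_m=U_1\cdots U_m,\qquad \xi_m=D_m\cdots D_2\binom01 .
\end{equation}
\end{theorem}

For P\'olya's urn $\xi_m(l)=l/m$, and the last statement is the convergence of the urn to a beta law. The theorem says that every other such prior has an urn and a coalescent dual of its own, unique up to the unit of time. It is a probabilistic counterpart of the inverse spectral theorems for strings (Kac and Krein, 1974; Eckhardt and Teschl, 2013), but the proof does not use them.

\section{Simulating from the expansion}\label{sec:simulation}
Suppose that we know $\tau$, can evaluate any given $\lambda_k$ and $\phi_k$, and can draw from $\pi$. We assume exact real arithmetic. The only infinite object left in \eqref{eq:main} is the law of $A(t)$. The alternating series of Jenkins and Span\`o (2017) relies on the neutral rates, so we bracket this law in another way.

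Put $r_K=\tau-\sum_{k=1}^K1/\lambda_k$. Let $G_{m,K}$ be the distribution function of $\sum_{k=m+1}^K\mathbf e_k/\lambda_k$, which is an explicit finite sum of exponentials. We will show that, for $K\ge m+2$,
\begin{equation}\label{eq:bracket}
\big|\bbP(A(t)\le m)-G_{m,K}(t-r_K)\big|\le\varepsilon_{m,K}:=\frac{\lambda_{m+1}\lambda_{m+2}\,r_K}{2\lambda_K}.
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
Draw $R\sim\text{Uniform}[0,1]$.\;
For $m=0,1,\ldots$, increase $K$ until \eqref{eq:bracket} decides whether $R<\bbP(A(t)\le m)$. Stop at the first $m$ for which this inequality holds.\;
Draw $l$ from the mass function $B_m(x)$.\;
Repeatedly draw $Y\sim\pi$ and accept it with probability $B_{m,l}(Y)$.\;
\Return the first accepted $Y$.\;
\caption{Simulating from $P_t(x,\cdot)$ for a diffusion satisfying \eqref{H}.}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Assume \eqref{H} and let $t>0$. Algorithm~\ref{alg} halts almost surely and returns a draw from $P_t(x,\cdot)$. The mean number of draws from $\pi$, averaged over $x\sim\pi$, is $1+\bbE A(t)<\infty$. The mean is finite for every $x$ if $\log\|\phi_k\|_\infty=o(\lambda_k)$. If $\lambda_k\asymp k^2$, the number of eigenvalues used has finite mean.
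\end{proposition}

Only $\phi_0,\ldots,\phi_{A(t)}$ are evaluated, and no bound on the other eigenfunctions is needed to run the algorithm.

\section{An expansion for general reversible processes}\label{sec:general}
The factorization $M_m=B_m\Pi_m$ uses the order of the interval. The mixture over $m$ does not. In this section $\pi$ is any probability measure for which $L^2(\pi)$ is infinite-dimensional, and $P_t=e^{t\cL}$ is a strongly continuous semigroup of self-adjoint Markov operators on $L^2(\pi)$.

\begin{theorem}\label{thm:general}
\begin{enumerate}[(i)]
\item Suppose that $-\cL$ has a complete system of eigenfunctions with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, repeated according to multiplicity, and that $\sum_{k\ge1}1/\lambda_k<\infty$. Then $M_m=h_m(-\cL)$ is a Markov operator of rank at most $m+1$, and
\[
P_t=\sum_{m=0}^\infty q_m(t)M_m\quad\text{on }L^2(\pi),\qquad t>0 .
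\]
\item Conversely, suppose that $P_t=\sum_m\tilde q_m(t)K_m$ for all $t>0$. Here the $K_m$ are contractions on $L^2(\pi)$, and $\tilde q$ is the law of a death process started from infinity with positive rates $\mu_m$, where $\sum_m1/\mu_m<\infty$. Then the spectrum of $-\cL$ is contained in $\{0,\mu_1,\mu_2,\ldots\}$.
\end{enumerate}
\end{theorem}

For an ergodic process whose eigenvalues have bounded multiplicities, an expansion over a death process therefore exists if and only if the spectrum is discrete and $\sum1/\lambda_k<\infty$. Part (i) applies, for example, to Brownian motion on a compact connected metric graph or on the Sierpi\'nski gasket.

Part (ii) shows that \eqref{H} is sharp. A positive recurrent diffusion with a natural endpoint has no multiple eigenvalues, and its Green operator has trace $\tau=\infty$, so it has no such expansion. Nor can Theorem~\ref{thm:main} hold in general in two dimensions. Two independent neutral loci with the same irrational $\theta$ have eigenvalues $[j^2+k^2+(\theta-1)(j+k)]/2$. These have multiplicity at most two, and their reciprocals are not summable. The neutral multi-allele model escapes this obstruction because its eigenvalues are highly degenerate.

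\section{Discussion}\label{sec:discussion}
We have shown that the death process, the urn, the Moran models and the lookdown construction of the neutral two-allele model exist for every diffusion satisfying \eqref{H}, and that they determine the diffusion.

Two limitations should be kept in mind. First, under selection the lineages of our dual are not the biological ancestors of a sample, and $B_{m,l}$ is not a sampling probability. Second, Algorithm~\ref{alg} takes the spectral data as given. We have not studied the cost or the numerical stability of computing them, and we make no claim about speed relative to existing methods.

Absorption can be handled by conditioning. If $\theta_1$ or $\theta_2$ vanishes in \eqref{eq:WF}, the ground state of the killed process vanishes linearly at each absorbing endpoint. The Doob transform by this ground state satisfies \eqref{H}, so \eqref{eq:main} gives a nonnegative expansion of the killed transition function.

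Selection among three or more alleles is not covered. By Theorem~\ref{thm:general}(ii), a single death process could serve there only if the spectrum stayed highly degenerate. It would be interesting to know whether a multitype death process can serve instead, with a total death rate that depends on the types.

\section{Proofs}\label{sec:proofs}
\noindent{\bf Proof of Lemma~\ref{lem:spectrum}.}
For $g$ of mean zero put
\[
Tg(y)=\int_{[0,y]}g\,d\pi=\int\big(\one_{\{x\le y\}}-F(y)\big)g(x)\,\pi(dx).
\]
Then $|Tg|\le2\|g\|_\infty F(1-F)$, so for $f$ in the domain of $\cL$ and $z<x$,
\begin{equation}\label{eq:equi}
|f(x)-f(z)|\le2\|\cL f\|_\infty\int_z^xF(1-F)\,ds .
\end{equation}
If $\psi(x)=\psi(0)+\int_0^x\gamma\,ds$ with $\gamma\in L^1(ds)$, and $g$ is bounded with mean zero, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\pi(\psi g)=-\int\gamma\,Tg\,ds .
\end{equation}

For continuous $g$ of mean zero, let $\mathcal Gg$ be the mean-zero solution of $\cL f=-g$. By \eqref{eq:equi}, $\mathcal G$ is compact in the uniform norm. By \eqref{eq:parts}, it extends to the operator $T^*T$ on the mean-zero subspace of $L^2(\pi)$. The map $T$ into $L^2(ds)$ is injective, and its squared Hilbert-Schmidt norm is $\tau$. Hence $T^*T$ has an orthonormal eigenbasis, with positive eigenvalues $1/\lambda_k$ that sum to $\tau$. This part of the proof also applies when $\pi$ has finite support.

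The $L^2$ eigenfunctions for $1/\lambda$ annihilate the range of $I-\lambda \mathcal G$ on continuous functions. By the Fredholm alternative, the codimension of that range equals the dimension of the continuous kernel. So all eigenfunctions are continuous.

Let $\cL\phi=-\lambda\phi$. If $\phi(z)=\phi'(z)=0$ for some $z\in(0,1)$, then
\[
|\phi(x)|\le\lambda|s(x)-s(z)|\sup|\phi|,
\]
with the supremum taken between $z$ and $x$. Thus $\phi$ vanishes near $z$, and the set of such $z$ is open. It is also closed in $(0,1)$, because the jump of $\phi'$ at $z$ is $-\lambda\phi(z)\pi(\{z\})$, so that $\phi'$ is continuous at every zero of $\phi$. Hence $\phi\equiv0$. If instead $\phi(0)=0$, then $|\phi(x)|\le\lambda\int_0^xF\,ds\cdot\sup_{[0,x]}|\phi|$. So $\phi$ vanishes near $0$, and again $\phi\equiv0$. The same holds at $1$. It follows that the eigenvalues are simple, and that $\phi_k$ has finitely many zeros, all interior and with $\phi_k'\ne0$.

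Suppose $\phi_k$ has $n\geq1$ zeros, cutting $[0,1]$ into intervals $I_0,\ldots,I_n$. Applying \eqref{eq:parts} to $\phi_k\one_{I_i}$ and $\cL\phi_k$ gives
\[
\lambda_k\int_{I_i}\phi_k^2\,d\pi=\int_{I_i}(\phi_k')^2\,ds>0.
\]
Choose a nonzero $\psi=\sum c_i\phi_k\one_{I_i}$ orthogonal to $\phi_0,\ldots,\phi_{n-1}$, and put $\gamma=\sum c_i\phi_k'\one_{I_i}$. By \eqref{eq:parts} and the Cauchy-Schwarz inequality,
\[
\pi(\psi^2)^2\le\int\gamma^2ds\int(T\psi)^2ds\le\frac{\lambda_k}{\lambda_n}\,\pi(\psi^2)^2 .
\]
Hence $n\le k$. Finally, $\phi_1$ has mean zero and so changes sign exactly once. Therefore $\phi_1'=-\lambda_1T\phi_1$ has a constant strict sign on $(0,1)$. \qed

\pf{Lemma~\ref{lem:sturm}}
The claims are trivial for constants, so let $f$ be nonconstant. Suppose it takes nonzero values of alternating sign at points $x_0<\cdots<x_n$ of $E$. Add $0$ to this list if $f(0)=0$, and add $1$ if $f(1)=0$. The increments of $f$ along the list alternate in sign, and there are
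\[
n'=n+\one_{\{a(f)>0\}}+\one_{\{b(f)>0\}}
\]
of them. By \eqref{eq:gen}, $f'$ takes values of alternating sign at some $y_1<\cdots<y_{n'}$ in $(0,1)$. Since $f'(0-)=f'(1)=0$, for $n'\geq 1$ the $n'+1$ increments of $f'$ along $0-,y_1,\ldots,y_{n'},1$ also alternate. They are the integrals of $\cL f$ over consecutive intervals. So $\cL f$ alternates in sign at $n'+1$ points of $E$. If $f(0)=0$, this new list begins with the same sign as the old one.

Write $N(f)=a(f)+b(f)+S(f)$. Applying $\cL$ lowers a positive order by exactly one, so we have shown that $N(\cL f)\ge N(f)$.

Let $c\phi_j$ be the highest nonzero component of $f$. As $i\to\infty$, the function $(-\lambda_j)^{-i}\cL^if$ and its derivative converge uniformly to $c\phi_j$ and $c\phi_j'$. By Lemma~\ref{lem:spectrum}, for large $i$ the function $\cL^if$ is strictly monotone near each zero of $\phi_j$ and has no zeros elsewhere in $[0,1]$. Hence $N(f)\le N(\cL^if)\le j\le m$.

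Now let $f\ge0$ have orders $a$ and $b$ with $a+b=m$. Start from one point where $f>0$, and apply the construction above $a$ times. This gives an alternating list for $\cL^af$ that begins with a positive value and has at least $a+\min(a,b)$ sign changes. Also $b(\cL^af)\ge b-\min(a,b)$. If $\cL^af(0)$ were negative, there would be one more sign change, and then $N(\cL^af)\geq m+1$. So $\cL^af(0)>0$. The argument at $1$ is symmetric. \qed

\pf{Proposition~\ref{prop:basis}}
The conditions $a\ge l$ and $b\ge m-l$ are $m$ linear equations on a space of dimension $m+1$. Let $\beta_{m,l}$ be a nonzero solution. By Lemma~\ref{lem:sturm} its orders are exactly $l$ and $m-l$, and it does not change sign, so we take $\beta_{m,l}\ge0$.

In a nontrivial combination of the $\beta_{m,l}$, the smallest index present is the order at $0$, and $m$ minus the largest index present is the order at $1$. Hence the $\beta_{m,l}$ form a basis of $V_m$, and
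\begin{equation}\label{eq:flag}
f\in V_m,\quad a(f)\ge i,\quad b(f)\ge j\qquad\Longrightarrow\qquad f\in\operatorname{span}\{\beta_{m,l}:i\le l\le m-j\}.
\end{equation}
In particular $\beta_{m,l}$ is unique up to scale, and $\beta_{m-1,j}=c\beta_{m,j}+c'\beta_{m,j+1}$. Apply $\cL^j$ at $0$ and $\cL^{m-1-j}$ at $1$. The second part of Lemma~\ref{lem:sturm} then gives $c,c'>0$.

By induction, the constant $1$ is a combination of $\beta_{m,0},\ldots,\beta_{m,m}$ with strictly positive coefficients. Rescaling gives the unique solution of \eqref{eq:B}. It also gives $B_{m-1}=B_mD_m$, where $D_m$ has the sign pattern in (K2).

The operator $I+\cL/\lambda_m$ maps $V_m$ into $V_{m-1}$ and lowers each order by at most one. By \eqref{eq:flag},
\[
(I+\cL/\lambda_m)B_{m,l}=U_m(l-1,l)B_{m-1,l-1}+U_m(l,l)B_{m-1,l}
\]
for some coefficients, where terms with indices out of range are absent. Applying $\cL^{l-1}$ at $0$ shows that $U_m(l-1,l)>0$. Applying $\cL^{m-l-1}$ at $1$ shows that $U_m(l,l)>0$. Summing the components of \eqref{eq:DU} and using linear independence shows that $D_m$ and $U_m$ are stochastic.

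From \eqref{eq:DU} we obtain both
\[
\cL B_m=\lambda_mB_m(D_mU_m-I)\quad\text{and}\quad \cL B_m=\cL B_{m+1}D_{m+1}=\lambda_{m+1}B_m(U_{m+1}D_{m+1}-I).
\]
This proves (K3) and (i).

Integrating \eqref{eq:DU} against $\pi$ gives $w_{m-1}=w_mD_m$ and $w_m=w_{m-1}U_m$. Consider the graph that joins $(m,l)$ to $(m-1,j)$ when $l-j\in\{0,1\}$. The edge weights $w_m(l)D_m(l,j)$ and $w_{m-1}(j)U_m(j,l)$ have the same sum at every vertex. The graph is a path, so working inwards from one end shows that the weights coincide. With this identity, the first equation in \eqref{eq:DU} becomes $\Pi_{m-1}=U_m\Pi_m$, which proves (ii). The second becomes
\[
\cL H(\cdot\,;m,l)=\lambda_m\sum_jD_m(l,j)\,[H(\cdot\,;m-1,j)-H(\cdot\,;m,l)].
\]
This gives (iii), since $Z$ visits only finitely many states. \qed

\pf{Theorem~\ref{thm:main}}
\emph{Step 1: $M_m$ is diagonal in the eigenbasis.} The density of $M_m$ with respect to $\pi$ is
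\[
M_m(x,y)=\sum_l\frac{B_{m,l}(x)B_{m,l}(y)}{w_m(l)}=\sum_{j,k\le m}c_{jk}\phi_j(x)\phi_k(y),
\]
with $c$ symmetric. By Proposition~\ref{prop:basis},
\begin{equation}\label{eq:rec}
(I+\cL/\lambda_m)M_m=B_{m-1}U_m\Pi_m=M_{m-1}.
\end{equation}
So $\cL_xM_m(x,y)$ is symmetric too, that is, $(\lambda_j-\lambda_k)c_{jk}=0$. Hence $M_m\phi_k=\rho_m(k)\phi_k$ for some numbers $\rho_m(k)$. By \eqref{eq:rec}, $\rho_{m-1}(k)=(1-\lambda_k/\lambda_m)\rho_m(k)$.

\emph{Step 2: $\rho_m(k)\to1$.} Since $B_{m,l}(0)=0$ for $l\ge1$, we have $M_m(0,\cdot)=\Pi_{m,0}$. Let $u(x)=\int_0^xF\,ds$. This function is increasing and positive on $(0,1]$, and $\pi(u)=\tau$. Fix $m\ge1$ and write $B=B_{m,0}$, so that $B(1)=0$. Two applications of Fubini's theorem give
\[
\pi(u\,\cL B)=-\int FB'\,ds=-\int\big(B(1)-B(x)\big)\pi(dx)=w_m(0).
\]
By symmetry, \eqref{eq:rec} also holds with $\cL$ acting on the second variable. Set $x=0$ and integrate against $u\,d\pi$. This yields $\Pi_{m-1,0}(u)=\Pi_{m,0}(u)+1/\lambda_m$. Since $\Pi_{0,0}=\pi$, Lemma~\ref{lem:spectrum} gives
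\[
\Pi_{m,0}(u)=\tau-\sum_{k=1}^m\frac1{\lambda_k}\longrightarrow0 .
\]
Thus $\Pi_{m,0}\to\delta_0$ weakly, and $\rho_m(k)\phi_k(0)=\Pi_{m,0}(\phi_k)\to\phi_k(0)\ne0$. With Step 1 this proves that $\rho_m(k)=h_m(\lambda_k)$.

\emph{Step 3: uniform convergence.} The $M_m$ are contractions on $L^2(\pi)$, so by Step 2 they converge strongly to the identity. For $f$ in the domain of $\cL$ we have $\|\cL M_mf\|_\infty=\|M_m\cL f\|_\infty\le\|\cL f\|_\infty$. By \eqref{eq:equi} the functions $M_mf$ are equicontinuous, and therefore converge to $f$ uniformly on $E$. The domain is dense in $C(E)$, so the same holds for all $f\in C(E)$. In particular $\bigcup_mV_m$ is dense in $C(E)$.

\emph{Step 4: the mixture.} We have $\lambda_m[h_{m-1}(\lambda_k)-h_m(\lambda_k)]=-\lambda_kh_m(\lambda_k)$ for $m\geq1$, and $\lambda_kh_0(\lambda_k)=0$. So $m\mapsto h_m(\lambda_k)\in[0,1]$ is an eigenfunction of the death process, and
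\[
\bbE\,h_{A_n(t)}(\lambda_k)=e^{-\lambda_kt}h_n(\lambda_k).
\]
Letting $n\to\infty$,
\begin{equation}\label{eq:newton}
\sum_mq_m(t)h_m(\lambda_k)=e^{-\lambda_kt}.
\end{equation}
The two sides of \eqref{eq:main} are thus probability measures that agree on every $\phi_k$. By Step 3 they are equal. \qed

\pf{Theorem~\ref{thm:lookdown}}
Let $\Lambda_m(l,\cdot)$ be the law of $(\sigma_0,\ldots,\sigma_m)$ obtained by setting $\sigma_m=l$ and applying $D_m,\ldots,D_1$. Let $J_m$ be the kernel that takes $(\sigma_0,\ldots,\sigma_{m-1})$ to $(\sigma'_0,\ldots,\sigma'_m)$ when the ringing clock is $r\le m$ with probability $(\lambda_r-\lambda_{r-1})/\lambda_m$. We claim that
\begin{equation}\label{eq:gibbs}
\Lambda_{m-1}J_m=U_m\Lambda_m .
\end{equation}
This is clear for $m=1$. For $m\ge2$, start from $\Lambda_{m-1}(i,\cdot)$ and put $\varrho=\lambda_{m-1}/\lambda_m$. The levels below $m$ are updated by $J_{m-1}$ with probability $\varrho$, and are otherwise unchanged. By induction and (K3), their new law is
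\[
\big[(1-\varrho)I+\varrho D_{m-1}U_{m-1}\big]\Lambda_{m-1}(i,\cdot)=U_mD_m\Lambda_{m-1}(i,\cdot).
\]
Multiplying by \eqref{eq:update} gives the weight $U_m(i,c)D_m(c,j)\Lambda_{m-1}(j,\cdot)$ to $\sigma'_m=c$ and $\sigma_{m-1}'=j$. This proves \eqref{eq:gibbs}.

(i) Apply \eqref{eq:gibbs} at the successive rings of clocks $1,\ldots,m$. It shows that $\sigma_m$ moves by $D_mU_m$ at rate $\lambda_m$. It also shows that, given the history of $\sigma_m$ up to time $t$, the lowest $m$ levels of $\sigma(t)$ have law $\Lambda_m(\sigma_m(t),\cdot)$. With Proposition~\ref{prop:basis}(i), it follows that $\sigma(t)$ has law $\int P_t(x,dy)\Gamma_y$.

(ii) We first work under $\Gamma_y$. For $f\in V_k$ and $m\geq k$, write $f=B_mc_m(f)$. Then $c_{m+1}(f)=D_{m+1}c_m(f)$, so $c_m(f)(\sigma_m)$ is a bounded reverse martingale. Since $\Pi_m\phi_k=h_m(\lambda_k)c_m(\phi_k)$, the sequence $\Pi_{m,\sigma_m}(f)$ has the same almost sure limit. The limit is $f(y)$, because
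\[
\bbE\,|\Pi_{m,\sigma_m}(f)-f(y)|\le M_m|f-f(y)|(y)\to0 .
\]
Hence $\Pi_{m,\sigma_m}\to\delta_y$ almost surely. Taking $f=B_{j,l}$ shows also that $\Lambda_m(\sigma_m,C)\to\Gamma_y(C)$ for each event $C$ that involves finitely many levels.

So $X_t$ exists and has law $P_t(x,\cdot)$. Take $t_1<\cdots<t_n=t$ and $f_i\in C(E)$, and set $Y_m=\prod_i\Pi_{m,\sigma_m(t_i)}(f_i)$. By the proof of (i), for large $m$,
\[
\bbE[Y_m\one_C(\sigma(t))]=\bbE[Y_m\Lambda_m(\sigma_m(t),C)].
\]
Letting $m\to\infty$ shows that, given $X_{t_1},\ldots,X_{t_n}$, the configuration $\sigma(t)$ has law $\Gamma_{X_t}$. The randomness used after time $t$ is independent of the past. Therefore $X_{t+v}$ has conditional law $P_v(X_t,\cdot)$.

(iii) Condition on the path of the counter started from $n$, with $A_n(t)=m$, and on $\sigma_m(0)=l$. Read forwards in time, the counter climbs from $m$ to $n$. While it equals $j$, no clock numbered at most $j$ rings. At its step from $j-1$ to $j$, the ringing clock has the distribution used in $J_j$, independently of the other steps. By \eqref{eq:gibbs}, $\sigma_n(t)$ then has law $U_{m+1}\cdots U_n(l,\cdot)$. Since $U_{m+1}\cdots U_n\Pi_n=\Pi_m$, for $f\in C(E)$ we get
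\[
\bbE\big[\Pi_{n,\sigma_n(t)}(f);\,A_n(t)=m,\ \sigma_m(0)=l\big]=\bbP(A_n(t)=m)\,B_{m,l}(x)\,\Pi_{m,l}(f).
\]
Now let $n\to\infty$, noting that $A_n(t)=A(t)$ for all large $n$. \qed

\pf{Theorem~\ref{thm:converse}}
\emph{Step 1: every $\pi$ is allowed.} Let $\pi$ be as in the statement, let $Y\sim\pi$, and define $s$ by \eqref{eq:canonical}. For $0<y<1$,
\[
\frac{\kappa(y)}{\lambda_1F(y)(1-F(y))}=\bbE[Y\mid Y>y]-\bbE[Y\mid Y\le y]\ge\bbE|Y-y|\ge\operatorname{Var}Y .
\]
So \eqref{H} holds. The function $x-\mu$ is an eigenfunction with the prescribed eigenvalue. Being strictly monotone, it is not orthogonal to $\phi_1$, and so it is a multiple of $\phi_1$. The coordinate is therefore canonical.

\emph{Step 2: uniqueness.} In the canonical coordinate $B_{1,1}(x)=x$, so $x=B_m(x)\xi_m$. Let $Y\sim\pi$, and given $Y$ draw $l$ from $B_m(Y)$. Then $\xi_m(l)$ has law $\pi^m$, and $\bbE[\xi_m(l)\mid Y]=Y$. By Theorem~\ref{thm:main},
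\[
\bbE[Y-\mu\mid l]=h_m(\lambda_1)(\xi_m(l)-\mu).
\]
Computing the covariance of $Y$ and $\xi_m(l)$ in these two ways gives
\[
\bbE(\xi_m(l)-Y)^2=\big(h_m(\lambda_1)^{-1}-1\big)\operatorname{Var}Y\to0 .
\]
Hence $\pi^m\to\pi$, and the system determines the diffusion.

\emph{Step 3: a limit for an arbitrary system.} Given a Kingman system, define $w_m$, $\xi_m$ and $\pi^m$ by \eqref{eq:pim}, with $w_0=1$ and $Q_0=0$. If $w_mD_m=w_{m-1}$, then $w_mQ_m=0$, and (K3) gives $w_{m+1}D_{m+1}=w_m$. So this identity holds for all $m$. The argument for Proposition~\ref{prop:basis}(ii) then shows that $D_m$ and $U_m$ are adjoint with respect to the weights $w$. In particular $Q_m$ is reversible for $w_m$.

By (K3), $Q_mD_m=D_mQ_{m-1}$. Let $f_{0,0}=1$, and for $k\ge1$ choose $f_{k,k}\neq0$ with $U_kf_{k,k}=0$. Put $f_{m,k}=D_m\cdots D_{k+1}f_{k,k}$. Then $Q_mf_{m,k}=-\lambda_kf_{m,k}$. For $m>k$, adjointness and (K3) give
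\begin{equation}\label{eq:norm}
\|f_{m,k}\|^2_{w_m}=(1-\lambda_k/\lambda_m)\|f_{m-1,k}\|^2_{w_{m-1}} .
\end{equation}
So $f_{m,0},\ldots,f_{m,m}$ is an orthogonal basis. Likewise $Q_m\xi_m=\lambda_1(\mu-\xi_m)$ with $\mu=w_1(1)$, and each $\pi^m$ has mean $\mu$.

By (K2), $0=\xi_m(0)<\cdots<\xi_m(m)=1$. Let $\psi_{m,k}$ be the piecewise linear function through the points $(\xi_m(l),f_{m,k}(l))$. The vertices of $\psi_{m+1,k}$ lie on the graph of $\psi_{m,k}$, and the two end vertices do not move. This is corner cutting in the sense of de Boor (1987). It preserves the values at $0$ and $1$ and does not increase the Lipschitz constant. Along a subsequence, therefore, $\pi^m$ converges weakly to some $\pi$, and $\psi_{m,k}$ converges uniformly to some $\psi_k$ for every $k$.

By \eqref{eq:norm} and (K1), the $\psi_k$ are nonzero in $L^2(\pi)$. They are also orthogonal, so $\pi$ has infinite support. For $n>m$, (K3) gives
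\[
(U_{m+1}\cdots U_n\xi_n)(0)=\mu\Big(1-\prod_{j=m+1}^n(1-\lambda_1/\lambda_j)\Big)\le\delta_m:=1-h_m(\lambda_1).
\]
By Markov's inequality $\pi^n([0,2\delta_m])\ge w_m(0)/2$, and the same bound holds for $\pi$. Since $\delta_m\to0$, the support of $\pi$ contains $0$. By symmetry it contains $1$. Let $\cL$ be the generator attached to $\lambda_1$ and $\pi$ in Step 1.

\emph{Step 4: identifying its system.} Define $\kappa_m$ from $\pi^m$ as in \eqref{eq:canonical}. Reversibility gives
\[
\sum_{j\le l}w_m(j)\,Q_mf(j)=w_m(l)Q_m(l,l+1)\,[f(l+1)-f(l)] .
\]
Apply this to $f_{m,k}$ and to $\xi_m$, and divide. For almost every $y$,
\[
\frac{d\psi_{m,k}}{dy}(y)=-\frac{\lambda_k}{\kappa_m(y)}\int_{[0,y]}\psi_{m,k}\,d\pi^m .
\]
The left side is bounded uniformly in $m$, and the right side converges at every $y\in(0,1)$ that is not an atom of $\pi$. Dominated convergence gives $\cL\psi_k=-\lambda_k\psi_k$.

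The last display also identifies $\lambda_1,\ldots,\lambda_m$ as the nonzero eigenvalues for the finitely supported measure $\pi^m$ with scale $dy/\kappa_m$. By the trace identity in Lemma~\ref{lem:spectrum} and Fatou's lemma, $\tau\le\sum_{k\geq1}1/\lambda_k$. Hence $\cL$ has no other eigenvalues, and $\psi_0,\ldots,\psi_m$ span $V_m$.

Define a row vector $B_m(x)$ by the equations $\psi_k(x)=B_m(x)f_{m,k}$, $k\le m$. Its components form a basis of $V_m$ and sum to $1$. They satisfy $B_{m-1}=B_mD_m$ and $\cL B_m=B_mQ_m$. Since $\psi_k(0)=f_{m,k}(0)$ and $\psi_k(1)=f_{m,k}(m)$, we have
\[
\cL^iB_{m,l}(0)=Q_m^i(0,l),\qquad \cL^iB_{m,l}(1)=Q_m^i(m,l).
\]
The matrix $Q_m$ is tridiagonal and irreducible, so $B_{m,l}$ has orders $l$ and $m-l$. Thus $B_m$ is the basis \eqref{eq:B}, and the given system satisfies \eqref{eq:DU}. \qed

\pf{Proposition~\ref{prop:alg}}
Let $g$ be the density of $G_{m,K}$, and let $\tilde g$ be the density of the same sum without its first term. Both take values in $[0,\lambda_{m+2}]$, and $g$ is continuous with derivative $\lambda_{m+1}(\tilde g-g)$ almost everywhere. So $g$ is Lipschitz with constant $\lambda_{m+1}\lambda_{m+2}$. The remainder $\sum_{k>K}\mathbf e_k/\lambda_k$ has mean $r_K$ and variance at most $r_K/\lambda_K$. Taylor's theorem about $t-r_K$ now gives \eqref{eq:bracket}.

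Since $\varepsilon_{m,K}\to0$ as $K\to\infty$, line 2 halts almost surely and returns a copy of $A(t)$. Line 4 is rejection sampling from $\Pi_{m,l}$, so the output is exact by Theorem~\ref{thm:main}.

Given $m$, the mean number of draws from $\pi$ is $\sum_lB_{m,l}(x)/w_m(l)$. Its integral against $\pi$ is $m+1$. Each summand equals $\sum_{k\le m}\phi_k(x)\Pi_{m,l}(\phi_k)$, and so is at most $\sum_{k\le m}\|\phi_k\|_\infty^2$. Chernoff's bound with parameter $\lambda_{m+1}/2$ in \eqref{eq:A} gives
\[
\bbP(A(t)>m)\le\exp\{-\lambda_{m+1}(t/2-r_m)\}.
\]
Also $\lambda_m/m\to\infty$, because $1/\lambda_m$ is decreasing and summable. Both claims about draws from $\pi$ follow.

If $\lambda_k\asymp k^2$, then $\varepsilon_{m,K}=O((m+1)^4K^{-3})$. For large $K$, the probability that more than $K$ eigenvalues are needed is at most
\[
\bbP(A(t)>K^{1/5})+2\sum_{m\le K^{1/5}}\varepsilon_{m,K}=O(K^{-2}).
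\]
This is summable in $K$. \qed

\pf{Theorem~\ref{thm:general}}
(i) Identity \eqref{eq:newton} does not require distinct eigenvalues. The rank bound and $M_m1=1$ are clear, so only positivity needs proof. We use Theorem 3.2 of Micchelli and Willoughby (1979), in the form applied in Fill (2009a, Lemma 4.1):
\begin{quote}
If a symmetric matrix $\mathsf S$ has nonnegative entries and eigenvalues $\alpha_0\le\cdots\le\alpha_N$, then $(\mathsf S-\alpha_0I)\cdots(\mathsf S-\alpha_{k-1}I)$ has nonnegative entries for each $k\le N$.
\end{quote}
We reduce to this by sampling points from $\pi$, in the spirit of Koltchinskii and Gin\'e (2000).

Let $\cH$ be the domain of the Dirichlet form, with inner product
\[
[f,\tilde f]=\sum_k(1+\lambda_k)\pi(f\phi_k)\pi(\tilde f\phi_k).
\]
By the Beurling-Deny criterion, $f\in\cH$ implies $|f|\in\cH$ and $[|f|,|f|]\le[f,f]$. Put $c_k=1/(1+\lambda_k)$ and $g(x)=\sum_kc_k\phi_k(x)\phi_k$. Then $\int[g(x),g(x)]\,\pi(dx)=\sum c_k<\infty$, and $[f,g(x)]=f(x)$ almost everywhere for each $f\in\cH$.

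Outside a single null set we have $[1,g(x)]=1$ and
\[
[|f|,g(x)]=\big|[f,g(x)]\big|\qquad\text{for all }f\in\cH .
\]
Indeed, this holds for a countable dense set of $f$, and if $f_n\to f$ in $\cH$ then $|f_n|\to|f|$ weakly in $\cH$.

Draw $x_1,x_2,\ldots$ independently from $\pi$. Let $\Sigma_n$ be the set of distinct vectors among $g(x_1),\ldots,g(x_n)$, and let $\pi_n$ be their empirical measure. Define $R_n:\cH\to L^2(\pi_n)$ by $(R_nf)(g)=[f,g]$. Its range is a vector lattice that contains the constants and separates the points of $\Sigma_n$. So $R_n$ is onto.

The operator $\mathsf A_n=(R_nR_n^*)^{-1}$ has quadratic form $v\mapsto\min\{[f,f]:R_nf=v\}$. This form does not increase when $v$ is replaced by $|v|$, so $\mathsf A_n$ has nonpositive off-diagonal entries.

Let $c_0^n\ge c_1^n\ge\cdots$ be the eigenvalues of
\[
C_n=R_n^*R_n=\frac1n\sum_{i\le n}g(x_i)\otimes g(x_i),
\]
with orthonormal eigenvectors $e_k^n\in\cH$. The eigenvalues of $\mathsf A_n$ are the reciprocals of the nonzero $c_k^n$. For a large constant $\zeta$, the matrix $\zeta I-\mathsf A_n$ is nonnegative and is made symmetric by a positive diagonal similarity. The quoted theorem therefore shows that $\Psi_n(\mathsf A_n)$ has nonnegative entries, where $\Psi_n(z)=\prod_{j>m}(1-zc_j^n)$. For nonnegative $f,\tilde f\in\cH$, once $c_m^n>0$, we obtain
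\begin{equation}\label{eq:pos}
0\le\big\langle R_nf,\Psi_n(\mathsf A_n)R_n\tilde f\big\rangle_{\pi_n}=\sum_{k\le m}c_k^n\,\Psi_n(1/c_k^n)\,[f,e_k^n]\,[\tilde f,e_k^n].
\end{equation}

By the strong law in the separable Banach space of trace-class operators, $C_n$ converges almost surely in trace norm to the operator $C$ with $C\phi_k=c_k\phi_k$. The Lidskii-Mirsky inequality gives $\sum_k|c_k^n-c_k|\to0$. Consequently
\[
\Psi_n(1/c_k^n)\longrightarrow\prod_{j>m}\frac{\lambda_j-\lambda_k}{1+\lambda_j}=\omega\, h_m(\lambda_k),\qquad \omega=\prod_{j>m}\frac{\lambda_j}{1+\lambda_j}>0 .
\]
Since $C$ is compact, along a subsequence $e_0^n,\ldots,e_m^n$ converge to orthonormal eigenvectors of $C$. The right side of \eqref{eq:pos} then tends to $\omega\,\pi(fM_m\tilde f)$. An eigenspace that is only partly represented among the indices $k\le m$ causes no difficulty, because $h_m(\lambda_{m+1})=0$. Nonnegative elements of $\cH$ are dense among the nonnegative elements of $L^2(\pi)$, so $M_m$ preserves positivity.

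(ii) Let $\nu_f$ be the spectral measure of $-\cL$ at $f\in L^2(\pi)$, and put $\mu_0=0$. Taking Laplace transforms in $t$ gives, for $z>0$,
\[
\int\frac{\nu_f(d\lambda)}{z+\lambda}=\sum_{m\ge0}\frac{\pi(fK_mf)}{z+\mu_m}\prod_{j>m}\Big(1+\frac z{\mu_j}\Big)^{-1}.
\]
Because $\sum_{m\geq1}1/\mu_m<\infty$, the right side converges locally uniformly on $\mathbb C\setminus\{-\mu_m:m\ge0\}$ and is analytic there. By Stieltjes inversion, $\nu_f$ is carried by the closed set $\{\mu_m:m\ge0\}$. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barbour, A.D., Ethier, S.N. and Griffiths, R.C. (2000). A transition function expansion for a diffusion model with selection. \emph{Ann. Appl. Probab.} 10, 123--162.

B\'erard, P. and Helffer, B. (2020). Sturm's theorem on zeros of linear combinations of eigenfunctions. \emph{Expo. Math.} 38, 27--50.

Beskos, A. and Roberts, G.O. (2005). Exact simulation of diffusions. \emph{Ann. Appl. Probab.} 15, 2422--2444.

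Blanchet, J., Jin, J. and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

de Boor, C. (1987). Cutting corners always works. \emph{Comput. Aided Geom. Design} 4, 125--131.

Borodin, A. and Olshanski, G. (2009). Infinite-dimensional diffusions as limits of random walks on partitions. \emph{Probab. Theory Related Fields} 144, 281--318.

Diaconis, P. and Fill, J.A. (1990). Strong stationary times via a new form of duality. \emph{Ann. Probab.} 18, 1483--1522.

Diaconis, P. and Miclo, L. (2009). On times to quasi-stationarity for birth and death processes. \emph{J. Theoret. Probab.} 22, 558--586.

Donnelly, P. and Kurtz, T.G. (1999). Particle representations for measure-valued population models. \emph{Ann. Probab.} 27, 166--205.

Eckhardt, J. and Teschl, G. (2013). On the isospectral problem of the dispersionless Camassa-Holm equation. \emph{Adv. Math.} 235, 469--495.

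Ethier, S.N. and Griffiths, R.C. (1993). The transition function of a Fleming-Viot process. \emph{Ann. Probab.} 21, 1571--1590.

Fill, J.A. (2009a). The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof. \emph{J. Theoret. Probab.} 22, 543--557.

Fill, J.A. (2009b). On hitting times and fastest strong stationary times for skip-free and more general chains. \emph{J. Theoret. Probab.} 22, 587--600.

Fulman, J. (2009). Commutation relations and Markov chains. \emph{Probab. Theory Related Fields} 144, 99--136.

Garc\'ia-Pareja, C., Hult, H. and Koski, T. (2021). Exact simulation of coupled Wright-Fisher diffusions. \emph{Adv. Appl. Probab.} 53, 923--950.

Griffiths, R.C. and Li, W.-H. (1983). Simulating allele frequencies in a population and the genetic differentiation of populations under mutation pressure. \emph{Theor. Popul. Biol.} 23, 19--33.

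Gr\"unbaum, F.A. and de la Iglesia, M.D. (2018). Stochastic LU factorizations, Darboux transformations and urn models. \emph{J. Appl. Probab.} 55, 862--886.

It\^o, K. and McKean, H.P. (1965). \emph{Diffusion Processes and their Sample Paths}. Springer.

Jenkins, P.A. and Span\`o, D. (2017). Exact simulation of the Wright-Fisher diffusion. \emph{Ann. Appl. Probab.} 27, 1478--1509.

Kac, I.S. and Krein, M.G. (1974). On the spectral functions of the string. \emph{Amer. Math. Soc. Transl. (2)} 103, 19--102.

Kent, J.T. (1980). Eigenvalue expansions for diffusion hitting times. \emph{Z. Wahrsch. Verw. Gebiete} 52, 309--319.

Koltchinskii, V. and Gin\'e, E. (2000). Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6, 113--167.

Kotani, S. and Watanabe, S. (1982). Krein's spectral theory of strings and generalized diffusion processes. \emph{Lecture Notes in Math.} 923, 235--259.

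Krone, S.M. and Neuhauser, C. (1997). Ancestral processes with selection. \emph{Theor. Popul. Biol.} 51, 210--237.

Mazure, M.-L. (1999). Chebyshev-Bernstein bases. \emph{Comput. Aided Geom. Design} 16, 649--669.

Micchelli, C.A. and Willoughby, R.A. (1979). On functions which preserve the class of Stieltjes matrices. \emph{Linear Algebra Appl.} 23, 141--156.

Miclo, L. (2010). On absorption times and Dirichlet eigenvalues. \emph{ESAIM Probab. Stat.} 14, 117--150.

Miclo, L. (2017). Strong stationary times for one-dimensional diffusions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 53, 957--996.

Sant, J., Jenkins, P.A., Koskela, J. and Span\`o, D. (2023). EWF: simulating exact paths of the Wright-Fisher diffusion. \emph{Bioinformatics} 39, btad017.

Sant, J., Jenkins, P.A. and Ruggiero, M. (2026). A tractable transition function for the Wright-Fisher diffusion with selection via gamma duality. arXiv:2611.08623.

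Song, Y.S. and Steinr\"ucken, M. (2012). A simple method for finding explicit analytic transition densities of diffusion processes with general diploid selection. \emph{Genetics} 190, 1117--1129.

Tavar\'e, S. (1984). Line-of-descent and genealogical processes, and their applications in population genetics models. \emph{Theor. Popul. Biol.} 26, 119--164.
\par}
\end{document}
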